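# RISK-AVERSE CONTROL OF FRACTIONAL DIFFUSION WITH A RANDOM FIELD EXPONENT: SHARP GEVREY REGULARITY AND COLLOCATION RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fractional diffusion whose exponent is a random field $s(x)$, assumed only to be measurable and bounded away from $0$ and $1$. The state is defined by the extension problem with weight $y^{1-2s(x)}$. We prove that the solution operator is a Gevrey function of index $2$ of $s\in L^\infty$. This index is optimal. For the Laplacian on any bounded domain, varying a constant exponent on one side of a flat interface gives, for generic smooth data, a state that lies in no Gevrey class of smaller index and hence is not analytic. If the exponent has an affine expansion with $p$-summable supremum norms and $p<1/2$, then $n$ samples approximate the solution operator uniformly at the rate $n^{1-1/p}$. For every $p>1/2$ there are expansions for which downward closed polynomial spaces give no algebraic uniform rate. For regularized tracking problems with a bounded admissible set and any convex risk measure, we obtain existence, optimality conditions and, when $p<1/2$, dimension-independent error estimates for the optimal control.

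**Key words.** optimal control, risk measures, variable fractional exponent, random fields, Gevrey regularity, sparse interpolation

**AMS subject classifications.** 35R11, 35J70, 35B30, 49J55, 49M25, 41A10, 65D05

## 1. Introduction.

Fractional models have been proposed for electromagnetic fields in the subsurface [21]. In such media the order of the operator is poorly known, and there is no reason for it to be the same at every point. This leads to the equation

$$\mathcal L^{s(\cdot)}u=z\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1.1}$$

where $\Omega\subset\mathbb R^N$ is bounded, $\mathcal L$ is a symmetric second-order elliptic operator, and $s:\Omega\to(0,1)$. Following Antil and Rautenberg [3] and Ceretani and Rautenberg [7], we interpret (1.1) through the extension problem of [6, 20] with the weight $y^{1-2s(x)}$. We write $u=S(s)z$, let $s$ be random, and consider

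$$\min_{z\in Z_{\rm ad}}\ \mathcal J(z):=\mathcal R\Big(\tfrac12\|S(s)z-u_d\|_{L^2(\Omega)}^2\Big)+\tfrac\mu2\|z\|_{L^2(\Omega)}^2, \tag{1.2}$$

where $\mathcal R$ is a risk measure.

Antil, Kouri, and Pfefferer [1] introduced this problem for a spatially constant exponent, and they closed their paper by raising the case of a random field. Their treatment of the uncertainty rests on the formula $S(s)=\mathcal L^{-s}$, as does the work on identifying a constant order [2, 19]. That formula makes the state analytic in $s$. For variable $s$, the paper [7] solves (1.1) in an abstract quotient space, and it treats square-integrable data when a weighted Poincaré inequality is available. It also notes that density of smooth functions is not known in its setting, which allows the values $0$ and $1$. We are not aware of an earlier differentiability result for $s(\cdot)\mapsto S(s)$. Variable-order operators defined by singular kernels, as in [18], form a different class.

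Two difficulties arise. First, when $s$ jumps, the weight is not in the Muckenhoupt class $A_2$, even if $s$ stays away from $0$ and $1$. Second, replacing $s$ by $s+\psi$ multiplies the weight by $y^{-2\psi(x)}$, so an arbitrarily small perturbation changes the energy space. The usual theory of parametric equations works in a fixed space, where the solution inherits the holomorphy [11] or the Gevrey regularity [8, 13, 17] of the coefficients. We show that this inheritance fails for (1.1): the weight is analytic in $s$ at every point, but the solution is not.

Our results hold for measurable exponents with values in $[\varepsilon,1-\varepsilon]$ and are as follows.

*Well-posedness.* Smooth functions are dense in the energy space, and $S(s)$ is compact on $L^2(\Omega)$ (Proposition 2.3). For bounded $Z_{\rm ad}$ and any convex risk measure, (1.2) has a unique solution, characterized by a variational inequality (Theorem 3.1).

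*Gevrey regularity.* The Fréchet derivatives with respect to $s\in L^\infty(\Omega)$ satisfy $\|S^{(n)}(s)\|\le C^{n+1}(n!)^2$ (Theorem 4.3).

*Optimality of the index.* The power $2$ cannot be lowered, even for one parameter and smooth data (Theorem 5.3). It suffices that, in some ball, $\mathcal L=-\Delta$ and a constant exponent is varied on one side of a hyperplane. The best error of polynomials of degree $d$, in operator norm, then lies between $e^{-C\sqrt d}$ and $e^{-c\sqrt d}$.

*Dimension-independent rates.* Let $s=\bar s+\sum_j\xi_j\psi_j$ with $|\xi_j|\le1$ and $(\|\psi_j\|_\infty)\in\ell^p$, $p<1/2$. Then $n$ samples of the exponent yield a control whose objective value is within $Cn^{1-1/p}$ of the minimum (Corollary 6.2). The underlying uniform estimate for $S$ fails in general for $p>1/2$ (Theorem 6.3). For an affine random diffusion coefficient, by contrast, the corresponding estimate holds for all $p<1$ [10].

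The rates concern the approximation in the random parameters. We do not analyze spatial discretization.

Sections 2 and 3 treat the state equation and the control problem. Section 4 proves Gevrey regularity, and section 5 shows that it is sharp. Section 6 contains the error estimates.

## 2. The fractional equation with variable exponent.

Let $\Omega\subset\mathbb R^N$ be any nonempty bounded open set. Let $\mathcal Lv=-\operatorname{div}(A\nabla v)+A_0v$ with Dirichlet conditions, where $A\in L^\infty$ is symmetric and uniformly positive definite and $0\le A_0\in L^\infty$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and we also use $\|\cdot\|$ for the operator norm. On $\mathcal C=\Omega\times(0,\infty)$ put

$$D_xU=(A^{1/2}\nabla_xU,\,A_0^{1/2}U),\qquad DU=(D_xU,\partial_yU).$$

Fix $\varepsilon\in(0,1/2)$, let $\Sigma_\varepsilon=\{s\in L^\infty(\Omega):\varepsilon\le s\le1-\varepsilon\}$, and define

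$$w_s(x,y)=G(s(x))\,y^{1-2s(x)},\qquad G(s)=2^{2s-1}\Gamma(s)/\Gamma(1-s).$$

We will need a class of weights that contains all $w_s$ with $s\in\Sigma_\varepsilon$.

**Definition 2.1.** *A measurable $w:\mathcal C\to(0,\infty)$ is admissible if $w(\cdot,1)^{\pm1}\in L^\infty(\Omega)$ and, for a.e. $x$ and all $y,y'>0$,*

$$|\log w(x,y)-\log w(x,y')|\le(1-2\varepsilon)|\log y-\log y'|.$$

An admissible weight satisfies, for $0<r'\le r$,

$$\frac12\le\frac{w(x,y)}{w(x,r)}\le2\quad(r\le y\le 2r),\qquad \int_0^{r'}\Big(\frac{w(x,y)}{w(x,r)}\Big)^{\pm1}dy\le\frac r{2\varepsilon}\Big(\frac{r'}r\Big)^{2\varepsilon}. \tag{2.1}$$

Let $W(w)$ consist of the functions that belong to $L^2(I;H_0^1(\Omega))\cap H^1(I;L^2(\Omega))$ for every compact interval $I\subset(0,\infty)$ and satisfy

$$\|U\|_w^2:=\int_{\mathcal C}w|DU|^2<\infty .$$

This is a Hilbert space, because $w^{\pm1}$ is bounded on each slab $\Omega\times I$ and the Poincaré inequality holds in $H_0^1(\Omega)$. By (2.1) and the Cauchy–Schwarz inequality in $y$, each $U\in W(w)$ has a trace $U(0)\in L^2(\Omega)$, and

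$$\|U(y)-U(0)\|\le Cy^\varepsilon\|U\|_w\quad(0<y\le1),\qquad \|U(0)\|\le C\|U\|_w. \tag{2.2}$$

For $z\in L^2(\Omega)$ there is therefore a unique $U\in W(w)$ with

$$\int_{\mathcal C}w\,DU\cdot DV=(z,V(0))\qquad\forall V\in W(w). \tag{2.3}$$

We set $S[w]z=U(0)$ and $S(s)=S[w_s]$. The operator $S[w]$ is bounded, self-adjoint and positive, and

$$(z,S[w]z)=\|U\|_w^2=\max_{V\in W(w)}\big\{2(z,V(0))-\|V\|_w^2\big\}. \tag{2.4}$$

The bound on $S(s)$ is uniform on $\Sigma_\varepsilon$. For constant $s$ one has $S(s)=\mathcal L^{-s}$ [20].

Our basic tool is an averaging operator that acts in $y$ alone. It commutes with $D_x$, which is why no regularity in $x$ is needed. Let $\eta(t)=\min\{1,(2-t)_+\}$ and

$$\bar U_r=\frac1r\int_r^{2r}U(y)\,dy\in H_0^1(\Omega),\qquad U^r=U+\eta(y/r)(\bar U_r-U).$$

Thus $U^r=\bar U_r$ for $y\le r$ and $U^r=U$ for $y\ge2r$.

**Lemma 2.2.** *There is $C_0=C_0(\varepsilon)>1$ such that, for all admissible $w$, all $U\in W(w)$ and all $r>0$,*

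$$\int_{\{y<2r\}}w|DU^r|^2\le C_0\int_{\{r<y<2r\}}w|DU|^2.$$

*Proof.* For a.e. $x$ we have

$$|D_x\bar U_r|^2\le\frac1r\int_r^{2r}|D_xU|^2dy,\qquad \int_r^{2r}|U-\bar U_r|^2dy\le r^2\int_r^{2r}|\partial_yU|^2dy.$$

Differentiate $U^r$, use (2.1) to compare $w(x,y)$ with $w(x,r)$, and integrate in $x$. ∎

**Proposition 2.3.** *Let $w$ be admissible.*

(i) *The operator $S[w]$ is compact.*

(ii) *The space $C_c^\infty(\Omega\times[0,\infty))$ is dense in $W(w)$.*

(iii) *Let $w_k$ be admissible, with $w_k(\cdot,1)^{\pm1}$ uniformly bounded and $w_k\to w$ a.e. Then $(z,S[w_k]z)\to(z,S[w]z)$ for every $z\in L^2(\Omega)$.*

*Proof.* (i) By (2.2), the trace map is the norm limit of the maps $U\mapsto\bar U_r$ as $r\to0$. These are compact by Rellich's theorem.

(ii) Lemma 2.2 gives $U^r\to U$ as $r\to0$. On $\Omega\times(R,2R)$ with $R\ge1$ we have $\sup w/\inf w\le CR^{2-4\varepsilon}$. The unweighted Poincaré inequality in $x$ gives

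$$R^{-2}\int_{\{R<y<2R\}}wU^2\le CR^{-4\varepsilon}\|U\|_w^2,$$

so $\eta(y/R)U\to U$ as $R\to\infty$. We may thus assume that $U=v\in H_0^1(\Omega)$ for $y<r$ and that $U=0$ for $y>R$. Then $U=\zeta(y)v+\tilde U$, with a smooth cutoff $\zeta$ and $\tilde U\in H_0^1(\Omega\times(r/2,R))$. It remains to approximate $v$ and $\tilde U$ by test functions and to use (2.1).

(iii) For $V\in C_c^\infty(\Omega\times[0,\infty))$, dominated convergence gives $\|V\|_{w_k}\to\|V\|_w$. By (ii) and (2.4), $\liminf(z,S[w_k]z)\ge(z,S[w]z)$.

Conversely, the solutions $U_k$ have bounded energy. Along a subsequence realizing the upper limit, they converge weakly in $H^1$ of every slab to some $V$. On each slab $\sqrt{w_k}DU_k\rightharpoonup\sqrt wDV$, so $\|V\|_w\le\liminf\|U_k\|_{w_k}$. Since (2.2) holds uniformly in $k$, also $U_k(0)\rightharpoonup V(0)$. Now (2.4) gives $\limsup(z,S[w_k]z)\le(z,S[w]z)$. ∎

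By (ii), $W(w_s)$ is the completion of smooth functions used in [7], and $\mathcal L^{s(\cdot)}=S(s)^{-1}$ is the $L^2$ realization of the operator defined there.

## 3. The optimal control problem.

### 3.1. Risk measures.

Let $(\Xi,\mathcal B,P)$ be a probability space, and let $s:\Xi\times\Omega\to[\varepsilon,1-\varepsilon]$ be jointly measurable. A *convex risk measure* is a convex, monotone functional $\mathcal R:L^\infty(P)\to\mathbb R$ with $\mathcal R(X+t)=\mathcal R(X)+t$ for $t\in\mathbb R$. Examples are the expectation, the conditional value-at-risk, the entropic risk $\beta^{-1}\log\mathbb E[e^{\beta X}]$, and the essential supremum. Monotonicity and the translation property imply

$$|\mathcal R(X)-\mathcal R(X')|\le\|X-X'\|_{L^\infty(P)}. \tag{3.1}$$

Throughout, $\mathcal R$ is a convex risk measure, $\mu>0$, $u_d\in L^2(\Omega)$, and $Z_{\rm ad}\subset L^2(\Omega)$ is nonempty, closed, convex and bounded.

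### 3.2. Existence and optimality conditions.

Write $f(z)=\frac12\|S(s)z-u_d\|^2$.

**Theorem 3.1.** *Problem (1.2) has a unique solution. A control $\bar z\in Z_{\rm ad}$ is that solution if and only if there is $\vartheta\in\partial\mathcal R(f(\bar z))\subset L^\infty(P)^*$ such that*

$$\big\langle\vartheta,\big(S(s)(S(s)\bar z-u_d),\,z-\bar z\big)\big\rangle+\mu(\bar z,z-\bar z)\ge0\qquad\forall z\in Z_{\rm ad}.$$

*Proof.* By Proposition 2.3(iii) and polarization, $s\mapsto(z',S(s)z)$ is continuous on $\Sigma_\varepsilon$ in the $L^1(\Omega)$ topology. The random field is measurable as a map into $L^1(\Omega)$, so $S(s)z$ is strongly measurable by Pettis's theorem.

Since $S(s)$ is uniformly bounded, $f:L^2(\Omega)\to L^\infty(P)$ is continuously differentiable and pointwise convex. Hence $\mathcal J$ is continuous and $\mu$-strongly convex, which gives existence and uniqueness. By (3.1), replacing $f$ by its linearization at $\bar z$ does not change the directional derivatives of $\mathcal J$ at $\bar z$. The sum and chain rules for convex subdifferentials, applied to the linearized functional, give the characterization. ∎

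See [14] for a general theory of such conditions.

## 4. The frozen problem and Gevrey regularity.

The factor $y^{-2\psi}$ is troublesome only where $|\log y|$ is large. We show that little energy is located there, and then we freeze the weight in that region.

### 4.1. Freezing error bounds.

Let $X=L^2(\mathcal C,w;\mathbb R^{N+2})$, and let $\Pi$ be the orthogonal projection of $X$ onto the closed subspace $\{DU:U\in W(w)\}$. The next proof uses Widman's hole-filling device [22] in the variable $y$.

**Lemma 4.1.** *There is $\gamma=\gamma(\varepsilon)\in(0,\varepsilon]$ such that, for all admissible $w$ and all $r,R>0$,*

$$\|\mathbf 1_{\{y<r\}}\Pi\mathbf 1_{\{y>R\}}\|_{X\to X}=\|\mathbf 1_{\{y>R\}}\Pi\mathbf 1_{\{y<r\}}\|_{X\to X}\le2(r/R)^\gamma.$$

*Proof.* The two operators are adjoint, and the bound is trivial for $r\ge R$. Let $F\in X$ be supported in $\{y>R\}$. Write $\Pi F=DU$ and $E(r)=\int_{\{y<r\}}w|DU|^2$.

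If $2r\le R$, then $D(U-U^r)$ is orthogonal to $F$, and hence to $DU$. Therefore $E(2r)=\int_{\{y<2r\}}w\,DU\cdot DU^r$. The Cauchy–Schwarz inequality and Lemma 2.2 give

$$E(2r)\le C_0\big(E(2r)-E(r)\big).$$

Choose $\gamma\le\varepsilon$ with $4^{-\gamma}\ge1-1/C_0$. Then $E(r)\le4^{-\gamma}E(2r)$. Iterate $\lfloor\log_2(R/r)\rfloor$ times and use $E(R)\le\|F\|_X^2$. ∎

For a height $\ell>0$ and $M\ge0$, define the *frozen weight*

$$w^M(x,y)=w(x,y_M),\qquad y_M=\min\{\max\{y,\ell e^{-M}\},\ell e^M\}.$$

It is admissible with the same $\varepsilon$. It is also bounded above and below, so $W(w^M)=W(1)$ with equivalent norms.

**Proposition 4.2** (exponential convergence). *Let $w$ be admissible. Suppose that $z\in L^2(\Omega)$ and $g\in L^2(\Omega)^{N+1}$ satisfy $(z,v)=(g,D_xv)$ for all $v\in H_0^1(\Omega)$, and put*

$$\mathcal N^2=\int_\Omega\frac{\ell z^2+\ell^{-1}|g|^2}{w(x,\ell)}\,dx.$$

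*Then, with $C$ depending only on $\varepsilon$,*

$$(z,S[w]z)\le C\mathcal N^2,\qquad |(z,S[w]z)-(z,S[w^M]z)|\le Ce^{-\gamma M}\mathcal N^2.$$

*Proof.* Integration by parts gives $V(0)=\bar V_\ell-\int_0^{2\ell}\eta(y/\ell)\partial_yV\,dy$. Thus $(z,V(0))=\int_{\mathcal C}wF\cdot DV$, where

$$F=w^{-1}\big(\ell^{-1}\mathbf 1_{\{\ell<y<2\ell\}}\,g,\ -\eta(y/\ell)z\big),$$

and the solution of (2.3) satisfies $DU=\Pi F$. By (2.1),

$$\|F\|_X\le C\mathcal N,\qquad\|\mathbf 1_{\{y<r\}}F\|_X\le C(r/\ell)^\varepsilon\mathcal N\quad(r\le\ell).$$

This proves the first assertion.

Since $F$ vanishes for $y>2\ell$, Lemma 4.1 bounds the norm of $DU$ on $\{y>\ell e^M\}$ by $Ce^{-\gamma M}\mathcal N$. To estimate it on $\{y<\ell e^{-M}\}$, split $F$ at the height $\ell e^{-M/2}$. The lower part has norm at most $Ce^{-\varepsilon M/2}\mathcal N$, and Lemma 4.1 applies to the upper part. Consequently

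$$\int_{\{|\log(y/\ell)|>M\}}w|DU|^2\le Ce^{-\gamma M}\mathcal N^2. \tag{4.1}$$

Estimate (4.1) also holds for every frozen weight and its solution, with the same $\mathcal N$. Let $U_M$ be the solution for $w^M$. Testing the equations for $U_M$ and $U_{M+1}$ against each other gives

$$(z,S[w^M]z)-(z,S[w^{M+1}]z)=\int_{\mathcal C}(w^{M+1}-w^M)\,DU_M\cdot DU_{M+1}.$$

The two weights agree where $|\log(y/\ell)|\le M$, and their ratio lies in $[1/e,e]$. By (4.1), the integral is at most $Ce^{-\gamma M}\mathcal N^2$ in modulus. Sum over $M,M+1,\dots$ and use Proposition 2.3(iii). ∎

### 4.2. Regularity with respect to the exponent.

We will repeatedly use the two-constants theorem. Let $F$ be a Banach-valued holomorphic function on a plane domain, continuous up to the boundary and bounded by $C_2$. If $\|F\|\le C_1\le C_2$ on a boundary arc, then $\|F\|\le C_1^\theta C_2^{1-\theta}$ wherever that arc has harmonic measure at least $\theta$.

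Let $\mathcal O(r)$ be the open $r$-neighborhood of $\Sigma_\varepsilon$ in $L^\infty(\Omega;\mathbb C)$.

**Theorem 4.3** (Gevrey regularity). *There are $r\in(0,1)$ and $C>0$, depending only on $\varepsilon$ and the first eigenvalue of $\mathcal L$, and operator-valued holomorphic maps $F_M$ on $\mathcal O(r/M)$, such that*

$$S=\sum_{M=1}^\infty F_M\ \text{ on }\Sigma_\varepsilon,\qquad \sup_{\mathcal O(r/M)}\|F_M\|\le Ce^{-rM}. \tag{4.2}$$

*The map $S$ is infinitely Fréchet differentiable in operator norm on the open set $\bigcup_{\varepsilon>0}\Sigma_\varepsilon\subset L^\infty(\Omega)$, and*

$$\|S^{(n)}(s)[\psi_1,\dots,\psi_n]\|\le C^{n+1}(n!)^2\prod_{i=1}^n\|\psi_i\|_\infty\qquad(s\in\Sigma_\varepsilon,\ n\ge0). \tag{4.3}$$

*Proof.* Take $\ell=1$ and set $S_M(s)=S[w_s^M]$. Apply Proposition 4.2 with $g=D_x\mathcal L^{-1}z$ and with $\varepsilon/2$ in place of $\varepsilon$. Since the operators are self-adjoint,

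$$\|S_M(s)\|\le C,\qquad\|S(s)-S_M(s)\|\le Ce^{-\gamma M}\qquad(s\in\Sigma_{\varepsilon/2}). \tag{4.4}$$

The map $s\mapsto w_s^M\in L^\infty(\mathcal C)$ is holomorphic near $\Sigma_\varepsilon$. Because $|\log y_M|\le M$, there is $r_0\in(0,\varepsilon/2]$ such that

$$\Big|\frac{w_{s+\psi}^M}{w_s^M}-1\Big|=\Big|\frac{G(s+\psi)}{G(s)}e^{-2\psi\log y_M}-1\Big|\le\frac12$$

for $M\ge1$, $s\in\Sigma_\varepsilon$ and complex $\psi$ with $\|\psi\|_\infty<r_0/M$. The form with weight $w^M_{s+\psi}$ can therefore be inverted by a Neumann series on the complexification of $W(w_s^M)$. The squared norm of the trace map on this space is $\|S_M(s)\|$. Thus $S_M$ extends holomorphically to $\mathcal O(r_0/M)$, with $\|S_M(s+\psi)\|\le2\|S_M(s)\|\le C$.

Put $F_1=S_1$ and $F_M=S_M-S_{M-1}$ for $M\ge2$. Given $s\in\mathcal O(r_0/(4M))$, consider

$$\zeta\mapsto F_M(\operatorname{Re}s+\zeta\operatorname{Im}s),\qquad|\zeta|\le3.$$

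This function is bounded by $C$. By (4.4), it is bounded by $Ce^{-\gamma M}$ for real $\zeta$. In the upper half disc, the diameter has harmonic measure $1-\frac4\pi\arctan\frac13>\frac12$ at $\zeta=i$. Hence $\|F_M(s)\|\le Ce^{-\gamma M/2}$, which proves (4.2).

For directions of norm one, Cauchy's estimate on a polydisc gives

$$\|F_M^{(n)}(s)[\psi_1,\dots,\psi_n]\|\le Ce^{-rM}(nM/r)^n\qquad(s\in\Sigma_\varepsilon).$$

Since $\varepsilon$ is arbitrary, the series may be differentiated term by term. The inequalities $n^n\le e^nn!$ and $M^n\le n!(2/r)^ne^{rM/2}$ now give (4.3). ∎

**Corollary 4.4.** *Let $\|\psi\|_\infty\le1$ and $0<a\le1$, and suppose that $\bar s+t\psi\in\Sigma_\varepsilon$ for $|t|\le a$. For each integer $d\ge1/a$ there is an operator-valued polynomial $Q$ of degree at most $d$ with*

$$\max_{|t|\le a}\|S(\bar s+t\psi)-Q(t)\|\le Ce^{-c\sqrt{d/a}},$$

*where $C,c>0$ are independent of $a$ and $d$.*

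*Proof.* Let $M_*=\sqrt{d/a}$ and $\rho=1+r/(2aM_*)\le2$. The Bernstein ellipse with parameter $\rho$ for $[-a,a]$ lies within distance $a(\rho-1)$ of that interval. For $M\le M_*$, the truncated Chebyshev series of $F_M(\bar s+t\psi)$ therefore has error at most

$$Ce^{-rM}\rho^{-d}/(\rho-1)\le Ce^{-rM}M_*e^{-cM_*}.$$

The terms with $M>M_*$ sum to at most $Ce^{-rM_*}$. ∎

*Remark 4.5 (Helmholtz equation).* Let $k\in\mathbb C\setminus(-\infty,0)$. The equation $\mathcal L^{s(\cdot)}u+ku=z$ has the solution operator $S(I+kS)^{-1}$. For real $s$, the inverses $(I+kS_M(s))^{-1}$ are uniformly bounded by the spectral theorem, and Schwarz's lemma gives $\|S_M(s+\psi)-S_M(s)\|\le CM\|\psi\|_\infty$. After decreasing $r_0$, the proof above applies to $S_M(I+kS_M)^{-1}$. Theorem 4.3 thus holds for this equation as well, with constants that also depend on $k$.

## 5. Optimality of the Gevrey index.

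Let $\chi=\mathbf 1_{\{x_1>0\}}$. We make one local assumption on the operator and on a reference exponent $\bar s\in\Sigma_\varepsilon$.

**(A)** *On a ball $B=B(0,\rho)\subset\Omega$ with $\rho\le1$, we have $A=I$ and $A_0=0$, and $\bar s$ equals a constant $s_0$.*

Decreasing $\varepsilon$, we may assume that $2\varepsilon\le s_0\le1-2\varepsilon$. We perturb the exponent by $t\chi$ in $B$.

The idea is that, at the length scale $e^{-L}$, the two sides of the interface have a conductivity ratio close to $e^{2tL}$. A transmission problem across a flat interface is singular when the ratio is $-1$, as is familiar from the reflection argument for sign-changing coefficients [4]. Here that value is reached at $t=i\pi/(2L)$, and these points accumulate at $0$.

To probe the scale $\ell=e^{-L}\le\rho/4$, fix a real $\varphi_0\in C_c^\infty(B(0,1))$ such that $\varphi=\partial_1\varphi_0$ satisfies $\varphi(0)\ne0$. Set

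$$z_L(x)=\ell^{-s_0-N/2}\big((1-\Delta)\varphi\big)(x/\ell).$$

Then $\int z_L=0$, and Proposition 4.2 applies with $g=-\ell^{1-s_0-N/2}((1-\Delta)\varphi_0)(x/\ell)\,e_1$. For every exponent in $\Sigma_\varepsilon$ that equals $s_0+t\chi$ on $B$, scaling gives

$$\mathcal N^2\le Ce^{2|t|L},\qquad\|z_L\|^2=C\ell^{-2s_0},\qquad\|z_L\|_{H^k}^2\le C_ke^{2(k+1)L}. \tag{5.1}$$

Let $S_B$ denote the solution operator for the domain $B$, and define

$$\Phi_L(t)=(z_L,S_B(s_0+t\chi)z_L),\qquad|t|\le\varepsilon.$$

**Lemma 5.1** (localization). *Assume* (A). *There are $\kappa\in(0,\varepsilon]$ and $C>0$ such that, if $s\in\Sigma_\varepsilon$ equals $s_0+t\chi$ on $B$ and $|t|\le\kappa$, then*

$$0\le(z_L,S(s)z_L)-\Phi_L(t)\le Ce^{-2\kappa L}.$$

*Proof.* The first inequality follows from (2.4) and extension by zero.

Let $U$ solve (2.3) with $w=w_s$ and $z=z_L$. For $\ell\le r\le\rho/4$, let $H=\{r<|(x,y)|<2r,\ y>0\}$. Let $\sigma_1\le\sigma_2$ be the two values of $s$ on $B$. Let $H'$ be a half of $H$, cut by $\{x_1=0\}$, on which $s=\sigma_2$, and let $m$ be the Lebesgue mean of $U$ over $H'$. We claim that

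$$\int_Hw|U-m|^2\le Cr^2\int_Hw|\nabla U|^2. \tag{5.2}$$

On each of the Lipschitz domains $\tilde H\in\{H,H'\}$, the usual potential estimate gives $|U-m|\le Cr\,\mathcal M(\mathbf 1_{\tilde H}|\nabla U|)$, where $\mathcal M$ is the maximal operator in $\mathbb R^{N+1}$. By Muckenhoupt's theorem [16], $\mathcal M$ is bounded on $L^2(|y|^{1-2\sigma})$, uniformly for constant $\sigma\in[\varepsilon,1-\varepsilon]$. Use this on $H'$ with $\sigma_2$ and on $H$ with $\sigma_1$. Since $y^{1-2\sigma_1}\le y^{1-2\sigma_2}$ for $y\le1$, adding the two estimates proves (5.2).

Let $E(r)$ be the energy of $U$ in $\{|(x,y)|>r\}$, and put $V=\eta(|(x,y)|/r)(U-m)$. Then $V$ belongs to the energy space over $B$. Since $\int z_L=0$, we have $(z_L,V(0))=(z_L,U(0))=\|U\|_w^2$. By (2.4) and (5.2),

$$0\le(z_L,S(s)z_L)-\Phi_L(t)\le\|V\|_w^2-\|U\|_w^2\le C\big(E(r)-E(2r)\big)-E(r).$$

This shows that $E(2r)\le(1-1/C)E(r)$, and also that the difference to be estimated is at most $CE(r)$. Iterating from $r=\ell$ to $r\in(\rho/8,\rho/4]$ bounds that difference by

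$$C\ell^{\gamma_1}\|U\|_w^2\le Ce^{-\gamma_1L+2|t|L},$$

with $\gamma_1>0$ independent of $s$, $L$ and $|t|\le\varepsilon$. Take $\kappa=\min\{\varepsilon,\gamma_1/4\}$. ∎

**Lemma 5.2.** *There is $K\ge1$ with the following property. If $0<a\le\kappa$, $d\ge1/a$ and $L=K\sqrt{d/a}$, then every polynomial $q$ of degree at most $d$ satisfies*

$$\max_{|t|\le a}|\Phi_L(t)-q(t)|\ge e^{-\kappa L}.$$

*Proof.* All spaces in this proof are taken over $B$ unless stated otherwise. Note that $L\ge La\ge K$.

*Step 1: the frozen problem.* Freeze the weight around the height $\ell=e^{-L}$ with $M=\delta L$, where $\delta>0$ will be small. Let $\omega=w_{s_0}^M$, which depends on $y$ only. For complex $|\tau|\le3$,

$$w_{s_0+\tau\chi/L}^M=\omega\,e^{2\tau\chi}\,\frac{G(s_0+\tau\chi/L)}{G(s_0)}\,e^{-2\tau\chi\log(y_M/\ell)/L}=\omega\,e^{2\tau\chi}\big(1+O(\delta+L^{-1})\big).$$

Decompose $W(\omega)=W_+\oplus W_-\oplus W_0$ orthogonally, where $W_\pm$ are the energy spaces over the half balls $B\cap\{\pm x_1>0\}$. Denote the projections by $\Pi_\pm$ and $\Pi_0$. Functions that are odd in $x_1$ lie in $W_+\oplus W_-$, so all functions in $W_0$ are even. It follows that the form with weight $\omega e^{2\tau\chi}$ is represented on $W(\omega)$ by

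$$e^{2\tau}\Pi_++\Pi_-+\tfrac12(1+e^{2\tau})\Pi_0.$$

This operator has a uniformly bounded inverse on the closure of

$$\mathcal G=\{\tau:\ |\tau|<3,\ \operatorname{Im}\tau>0,\ |\tau-i\pi/2|>1/2\}.$$

Let $U$ solve (2.3) with weight $\omega$ and datum $z_L$. By (5.1) and Proposition 4.2, $\|U\|_\omega\le C$. For small $\delta$ and large $L$, a Neumann series shows that $\Psi(\tau)=(z_L,S_B[w^M_{s_0+\tau\chi/L}]z_L)$ extends holomorphically from $[-3,3]$ to a neighborhood of $\overline{\mathcal G}$. On $\overline{\mathcal G}$,

$$\Psi(\tau)=e^{-2\tau}\|\Pi_+U\|_\omega^2+\|\Pi_-U\|_\omega^2+\frac{2\|\Pi_0U\|_\omega^2}{1+e^{2\tau}}+O(\delta+L^{-1}).$$

Integration over the circle $\Upsilon=\{|\tau-i\pi/2|=1\}\subset\mathcal G$ gives

$$\Big|\oint_\Upsilon\Psi\,d\tau\Big|\ge2\pi\|\Pi_0U\|_\omega^2-C(\delta+L^{-1}). \tag{5.3}$$

Proposition 4.2 also gives

$$|\Psi(\tau)-\Phi_L(\tau/L)|\le Ce^{-\gamma\delta L}\qquad(-3\le\tau\le3). \tag{5.4}$$

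*Step 2: the residue stays away from zero.* Let $\mathcal L_B$ and $\mathcal L'$ be the Dirichlet Laplacians on $B$ and on $B'=B\setminus\{x_1=0\}$. The function $(\Pi_++\Pi_-)U$ solves (2.3) over $B'$. Proposition 4.2 on both sets yields

$$\|\Pi_0U\|_\omega^2=(z_L,\mathcal L_B^{-s_0}z_L)-(z_L,(\mathcal L')^{-s_0}z_L)+O(e^{-\gamma\delta L}).$$

By Balakrishnan's formula, the difference on the right equals $\pi^{-1}\sin(\pi s_0)\int_0^\infty\lambda^{-s_0}h(\lambda)\,d\lambda$, where

$$h(\lambda)=(z_L,(\lambda+\mathcal L_B)^{-1}z_L)-(z_L,(\lambda+\mathcal L')^{-1}z_L).$$

By Galerkin orthogonality, $h(\lambda)$ is the squared distance from $(\lambda+\mathcal L_B)^{-1}z_L$ to $H_0^1(B')$ in the norm $(\lambda\|v\|^2+\|\nabla v\|^2)^{1/2}$. In particular $h\ge0$.

At $\lambda=\ell^{-2}$, the function $(\lambda+\mathcal L_B)^{-1}z_L$ is exactly $\ell^{2-s_0-N/2}\varphi(x/\ell)$. Since $\varphi$ has a nonzero trace on $\{x_1=0\}$, scaling gives $h(\ell^{-2})\ge c\ell^{2-2s_0}$. Moreover,

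$$|h'(\lambda)|\le\lambda^{-2}\|z_L\|^2\le C\ell^{4-2s_0}\qquad(\lambda\ge\ell^{-2}).$$

Half of the lower bound therefore persists on $[\ell^{-2},(1+c')\ell^{-2}]$ for some $c'>0$. The integral is thus bounded below by a positive constant independent of $L$ and $\delta$.

We now fix $\delta$ so small that (5.3) gives, for all large $L$,

$$\Big|\oint_\Upsilon\Psi\,d\tau\Big|\ge c_1>0. \tag{5.5}$$

*Step 3: comparison with a polynomial.* Suppose that $|\Phi_L-q|<e^{-\kappa L}$ on $[-a,a]$, and put $p(\tau)=q(\tau/L)$. By (5.1) and Proposition 4.2,

$$|p(\tau)|\le Ce^{2|\tau|}\le Ce^L\qquad(-La\le\tau\le La).$$

A polynomial of degree $d$ that is bounded by $1$ on $[-1,1]$ is bounded at $\zeta\in\mathbb C$ by $(|\zeta|+\sqrt{1+|\zeta|^2})^d\le e^{d|\zeta|}$, by Bernstein's inequality. Since $d/(La)=L/K^2$, we obtain $|p|\le Ce^{2L}$ on the disc of radius $R=\sqrt K$. On its real diameter, $|p|\le Ce^{2R}$.

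For $R\ge6$, the upper semicircle has harmonic measure at most $C/R$ in the half disc, seen from points of $\overline{\mathcal G}$. The two-constants theorem and $L\ge K$ give

$$|p|\le C\exp(2R+CL/R)\le C\exp(CL/\sqrt K)\qquad\text{on }\overline{\mathcal G}.$$

The same bound holds for $p-\Psi$. By (5.4), $|p-\Psi|\le Ce^{-c_2L}$ on $[-3,3]$, where $c_2=\min\{\kappa,\gamma\delta\}$. In $\mathcal G$, this segment has harmonic measure at least some $\theta>0$ at all points of $\Upsilon$. Hence

$$\max_\Upsilon|p-\Psi|\le C\exp\big(-(\theta c_2-C/\sqrt K)L\big).$$

The constants do not depend on $K$, $a$ or $d$. For large $K$ the right-hand side is less than $c_1/(2\pi)$. Since $\oint_\Upsilon p\,d\tau=0$, this contradicts (5.5). ∎

A function on an interval is *Gevrey of index $\sigma\ge1$* if its $n$th derivative is bounded by $C^{n+1}(n!)^\sigma$ for all $n$. Let $\mathcal D$ be the Fréchet space of real smooth functions on $\mathbb R^N$ supported in $\overline B$.

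**Theorem 5.3** (sharpness). *Assume* (A). *Let $\|\psi\|_\infty\le1$ and $\psi=\chi$ on $B$, and suppose that $s_t=\bar s+t\psi\in\Sigma_\varepsilon$ for $|t|\le a$, where $a>0$.*

(i) *There are $C,c>0$ such that, for all large $d$,*

$$e^{-C\sqrt d}\le\inf_{\deg Q\le d}\ \max_{|t|\le a}\|S(s_t)-Q(t)\|\le e^{-c\sqrt d},$$

*where $Q$ ranges over operator-valued polynomials.*

(ii) *For all $z$ in a residual subset of $\mathcal D$, the function $t\mapsto(z,S(s_t)z)$ is not Gevrey of any index $\sigma<2$ on any neighborhood of $0$. The same is then true of $t\mapsto S(s_t)z\in L^2(\Omega)$.*

*Proof.* Write $f_z(t)=(z,S(s_t)z)$, and fix $0<a'\le\min\{a,\kappa\}$. Lemmas 5.1 and 5.2 show that, for large $d$ and $L=K\sqrt{d/a'}$, the function $f_{z_L}$ has distance at least $\frac12e^{-\kappa L}$ on $[-a',a']$ from the polynomials of degree at most $d$. By (5.1), for each $k\ge0$ and all large $d$,

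$$\sup_{z\in\mathcal D,\ \|z\|_{H^k}\le1}\ \inf_{\deg q\le d}\ \max_{|t|\le a'}|f_z(t)-q(t)|\ge\exp(-C_{k,a'}\sqrt d). \tag{5.6}$$

The case $k=0$ and Corollary 4.4 prove (i).

For (ii), consider for large integers $m$ the sets

$$Y_m=\{z\in\mathcal D:\ |f_z^{(n)}(t)|\le m^{n+1}(n!)^{2-1/m}\ \text{ for all }n\ge0,\ |t|\le1/m\}.$$

They are closed by Theorem 4.3, and their union contains every $z$ for which the assertion fails.

Suppose that $Y_m$ has an interior point $z_0$. The identity $2f_z=f_{z_0+z}+f_{z_0-z}-2f_{z_0}$ and homogeneity give $k$ and $C$ such that

$$|f_z^{(n)}(t)|\le Cm^n(n!)^\sigma\|z\|_{H^k}^2\qquad(z\in\mathcal D,\ |t|\le1/m),$$

where $\sigma=2-1/m$. By Jackson's theorem, for $n\le d/2$ the error of best approximation of degree $d$ is at most $(C/d)^n\|f_z^{(n)}\|_\infty$. Take $n=\lfloor cd^{1/\sigma}\rfloor$ with $c$ small. The left-hand side of (5.6), with $a'=1/m$, is then at most $C\exp(-c'd^{1/\sigma})$. This is impossible because $\sigma<2$. Hence every $Y_m$ is nowhere dense. ∎

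## 6. Discrete problem and error estimates.

From now on $\Xi=[-1,1]^{\mathbb N}$ carries an arbitrary Borel probability measure, and

$$s(\xi)=\bar s+\sum_{j\ge1}\xi_j\psi_j\in\Sigma_\varepsilon\quad\forall\xi\in\Xi,\qquad b_j=\|\psi_j\|_\infty,\qquad b\in\ell^1. \tag{6.1}$$

A set $\Lambda$ of finitely supported multi-indices is *downward closed* if $\nu\in\Lambda$ and $\nu'\le\nu$ imply $\nu'\in\Lambda$. Let $\mathbb P_\Lambda$ be the space of polynomials $\sum_{\nu\in\Lambda}Q_\nu\xi^\nu$ with operator coefficients.

We use the sparse interpolation of [10]. Choose a sequence of points in $[-1,1]$ such that interpolation $I_k$ at the first $k+1$ of them has Lebesgue constant at most $(1+k)^\theta$ for some $\theta$. Real projections of Leja sequences have this property [9]. With $I_{-1}=0$, put

$$I_\Lambda=\sum_{\nu\in\Lambda}\bigotimes_j(I_{\nu_j}-I_{\nu_j-1}).$$

For finite downward closed $\Lambda$, this is an interpolation projection onto $\mathbb P_\Lambda$ that uses $\#\Lambda$ points of $\Xi$.

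### 6.1. Rates of convergence.

**Theorem 6.1.** *Assume (6.1) with $b\in\ell^p$ for some $0<p<1/2$. There are downward closed sets $\Lambda_n$ with $\#\Lambda_n=n$ such that $Q_n=I_{\Lambda_n}[S(s(\cdot))]$ satisfies*

$$\sup_{\xi\in\Xi}\|S(s(\xi))-Q_n(\xi)\|\le Cn^{1-1/p}.$$

*Proof.* We apply the summability argument of [10, 11] to each term of (4.2), keeping track of the radius of holomorphy. We may assume that the $b_j$ are positive and nonincreasing. Put $q=p/(1-p)<1$ and $m=\theta+3$.

Let $T_\nu$ be the tensor Chebyshev polynomials, and let $c_\nu$ be the coefficients of $S(s(\cdot))$. The difference $T_\nu-I_\Lambda T_\nu$ vanishes for $\nu\in\Lambda$. Otherwise it is a sum of tensor differences indexed by $\nu'\le\nu$, and so it is bounded by $\prod_j(1+\nu_j)^{\theta+2}$. Cauchy's estimate on Bernstein polyellipses and (4.2) give

$$\prod_j(1+\nu_j)^{\theta+2}\|c_\nu\|\le C\sum_{M\ge1}e^{-rM}g_\nu(r/M), \tag{6.2}$$

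where

$$g_\nu(\delta)=\inf\Big\{\prod_j(1+\nu_j)^m\rho_j^{-\nu_j}:\ \rho_j\ge1,\ \sum_j(\rho_j-1)b_j<\delta\Big\}.$$

We claim that for $0<\delta\le1$ there is a majorant $h_\nu(\delta)\ge g_\nu(\delta)$, nonincreasing in $\nu$, with

$$\sum_\nu h_\nu(\delta)^p\le\exp\big(C\delta^{-q}\log(2/\delta)\big). \tag{6.3}$$

Put $\tilde b_j=2^{m+2}b_j/\delta$ and $\varrho=\delta/(4+4\|b\|_1)$. Stechkin's inequality $\sum_{j>J}b_j\le\|b\|_pJ^{1-1/p}$ provides $J\le C\delta^{-q}$ with $\sum_{j>J}\tilde b_j\le1/(8e)$. Write $\hat\nu=(\nu_j)_{j>J}$, and choose

$$\rho_j=1+\varrho\quad(j\le J),\qquad\rho_j=2^m\Big(e+\frac{\nu_j}{\tilde b_j|\hat\nu|}\Big)\quad(j>J,\ \nu_j>0),$$

with $\rho_j=1$ otherwise. Then $\sum_j(\rho_j-1)b_j\le\delta/4+\delta/32+\delta/4<\delta$. Since $(1+k)^m\le2^{mk}$, we may take

$$h_\nu(\delta)=\prod_{j\le J}\big(C\varrho^{-m}e^{-\varrho\nu_j/4}\big)\prod_{j>J,\ \nu_j>0}\Big(e+\frac{\nu_j}{\tilde b_j|\hat\nu|}\Big)^{-\nu_j}.$$

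The first product is nonincreasing in $\nu$. Raising an entry of $\hat\nu$ by one adds a factor of at most $1/e$ to the second product. The existing factors, if any, grow in total by at most $(1+1/|\hat\nu|)^{|\hat\nu|}\le e$. So $h_\nu$ is nonincreasing.

The $p$th powers of the first product sum to at most $(C/\delta)^{CJ}$, which has the form required in (6.3). The second product is at most $\frac{|\hat\nu|!}{\hat\nu!}(e\tilde b)^{\hat\nu}$. Factor $e\tilde b_j=\alpha_j\beta_j$, with

$$\alpha_j=2e\tilde b_j+\frac{b_j^p}{4\|b\|_p^p},\qquad\sum_{j>J}\alpha_j\le\frac12,\qquad\beta_j\le\min\Big\{\frac12,\frac{Cb_j^{1-p}}\delta\Big\}.$$

Hölder's inequality and the multinomial theorem give

$$\sum_{\hat\nu}\Big(\frac{|\hat\nu|!}{\hat\nu!}\alpha^{\hat\nu}\beta^{\hat\nu}\Big)^p\le2^p\prod_{j>J}(1-\beta_j^q)^{-(1-p)}\le\exp(C\delta^{-q}).$$

This proves (6.3).

Now set $H_\nu=\sum_Me^{-rM}h_\nu(r/M)$. This sequence is nonincreasing in $\nu$, and

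$$\sum_\nu H_\nu^p\le\sum_M\exp\big(-prM+CM^q\log(CM)\big)<\infty,$$

because $q<1$. By (6.2), the Chebyshev series converges uniformly. Its sum is $S(s(\cdot))$, since this function is continuous on $\Xi$.

Let $\Lambda_n$ contain the indices of the $n$ largest $H_\nu$, with ties resolved in favor of smaller $|\nu|$. Then $\Lambda_n$ is downward closed, and Stechkin's inequality bounds the interpolation error by $C\sum_{\nu\notin\Lambda_n}H_\nu\le Cn^{1-1/p}$. ∎

The discrete control problem is

$$\min_{z\in Z_{\rm ad}}\ \mathcal J_n(z):=\mathcal R\Big(\tfrac12\|Q_n(\cdot)z-u_d\|^2\Big)+\tfrac\mu2\|z\|^2. \tag{6.4}$$

For a given $z$, forming $Q_n(\cdot)z$ requires $n$ solutions of (1.1). The risk is then evaluated on an explicit polynomial, with no further state solves. Since $Q_n(\xi)$ is a linear operator, (6.4) is strongly convex and has a unique solution $\bar z_n$.

**Corollary 6.2** (control error). *Under the assumptions of section 3.1 and Theorem 6.1,*

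$$\tfrac\mu2\|\bar z-\bar z_n\|^2\le\mathcal J(\bar z_n)-\mathcal J(\bar z)\le Cn^{1-1/p},$$

*where $C$ is independent of $n$, $P$ and $\mathcal R$. For the expectation and for the entropic risk, $\|\bar z-\bar z_n\|\le C'n^{1-1/p}$, where $C'$ may also depend on $\mu$ and on the entropic parameter.*

*Proof.* Theorem 6.1, (3.1) and the boundedness of $Z_{\rm ad}$ give $|\mathcal J-\mathcal J_n|\le Cn^{1-1/p}$ on $Z_{\rm ad}$. The first assertion follows from $\mathcal J_n(\bar z_n)\le\mathcal J_n(\bar z)$ and strong convexity.

In the two special cases,

$$\nabla\mathcal J(z)=\mathbb E\big[\vartheta\,S(s)(S(s)z-u_d)\big]+\mu z,$$

with $\vartheta=1$ or $\vartheta=e^{\beta f(z)}/\mathbb E[e^{\beta f(z)}]$. The analogous formula holds for $\mathcal J_n$, so $\|\nabla\mathcal J-\nabla\mathcal J_n\|\le Cn^{1-1/p}$ on $Z_{\rm ad}$. The two variational inequalities and strong monotonicity yield

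$$\mu\|\bar z_n-\bar z\|^2\le\big(\nabla\mathcal J(\bar z_n)-\nabla\mathcal J_n(\bar z_n),\ \bar z_n-\bar z\big),$$

which proves the second assertion. ∎

### 6.2. Failure of algebraic rates for $p>1/2$.

We use the following inequality of Coppersmith and Rivlin [12]. There is an absolute constant $C$ such that a polynomial of degree $d\le J$, bounded by $1$ at $J+1$ equispaced points, is bounded by $Ce^{Cd^2/J}$ on the interval they span. Its combination with the symmetrization of Minsky and Papert [15] is borrowed from query complexity [5].

**Theorem 6.3.** *Assume* (A) *and (6.1). Suppose that $\psi_j=\theta_j\chi$ on $B$, where $\theta_j\ge c_*j^{-\beta}$ for some $c_*>0$ and $1<\beta<2$. Then there is $\alpha<1$ such that, for all large $n$ and every downward closed $\Lambda$ with $\#\Lambda\le n$,*

$$\inf_{Q\in\mathbb P_\Lambda}\ \sup_{\xi\in\Xi}\|S(s(\xi))-Q(\xi)\|\ge\exp\big(-(\log n)^\alpha\big).$$

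*In particular, under* (A), *for every $p>1/2$ there is an expansion with $b\in\ell^p$ for which this error has no algebraic rate of decay.*

*Proof.* Since $1/(\beta-1)>1$, we can fix $\zeta\in(0,1)$ such that $2-\zeta/(\beta-1)<(1+\zeta)/2$. Put

$$d=\lceil\log_2n\rceil,\qquad J=\lceil d^{\zeta/(\beta-1)}\rceil,\qquad a=c_*J^{1-\beta},\qquad L=K\sqrt{d/a}.$$

As $n\to\infty$, we have $a\to0$, $da\to\infty$, $L\asymp d^{(1+\zeta)/2}$, $d=o(J)$ and $d^2/J=o(L)$.

Let $Q\in\mathbb P_\Lambda$ have uniform error $E$. For $\sigma\in\{-1,1\}^J$, set $\xi_j=c_*J^{-\beta}\sigma_j/\theta_j$ for $j\le J$ and $\xi_j=0$ otherwise. Then $\xi\in\Xi$, and $s(\xi)=s_0+t\chi$ on $B$ with $t=(a/J)\sum_j\sigma_j$. Lemma 5.1 and (5.1) give

$$|(z_L,Q(\xi)z_L)-\Phi_L(t)|\le C\big(Ee^{2L}+e^{-2\kappa L}\big). \tag{6.5}$$

If an index in $\Lambda$ has $k$ nonzero entries, then $\#\Lambda\ge2^k$. Hence each monomial of $Q$ involves at most $d$ variables. On $\{-1,1\}^J$, the function $(z_L,Q(\xi)z_L)$ therefore agrees with a multilinear polynomial in $\sigma$ of degree at most $d$. Its average over permutations of $\sigma$ is a polynomial $q(t)$ of degree at most $d$. The bound (6.5) then holds for $q-\Phi_L$ at $J+1$ equispaced points spanning $[-a,a]$.

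Apply Corollary 4.4 on $B$. For a sufficiently large fixed integer $m$, it gives a polynomial $\tilde q$ of degree at most $md$ with

$$|\tilde q-\Phi_L|\le Ce^{2L}e^{-c\sqrt mL/K}\le Ce^{-2\kappa L}\qquad\text{on }[-a,a].$$

The Coppersmith–Rivlin inequality for $q-\tilde q$ and Lemma 5.2 now yield

$$e^{-\kappa L}\le\max_{|t|\le a}|q-\Phi_L|\le e^{o(L)}\big(Ee^{2L}+e^{-2\kappa L}\big).$$

Thus $E\ge e^{-3L}$ for large $n$, and any $\alpha\in((1+\zeta)/2,1)$ will do.

For the last assertion, choose $\max\{1,1/p\}<\beta<2$ and $\psi_j=c_*j^{-\beta}\chi\mathbf 1_B$ with $c_*$ small. ∎

*Remark 6.4.* Outside $B$, the functions $\psi_j$ are restricted only by (6.1). The lower bound concerns uniform approximation of the solution operator in downward closed polynomial spaces. It is not a lower bound for the error in a particular optimal control, nor for Monte Carlo methods.

## 7. Conclusion.

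For measurable exponents bounded away from $0$ and $1$, the solution operator of variable-order fractional diffusion depends on the exponent with Gevrey index $2$, and a single uncertain jump shows that no smaller index is possible. This regularity gives dimension-independent rates for risk-averse control when the expansion of the exponent is $p$-summable with $p<1/2$. For $p>1/2$, uniform approximation in downward closed polynomial spaces can lose all algebraic rates.

We have not treated the endpoint $p=1/2$, exponents that approach $0$ or $1$, or finite element errors. Our lower bounds rely on a jump, and it remains to determine how much regularity is gained when the exponent is spatially smooth.
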